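# On the Cognitive Radio Channel with a Drifting Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive transmitter that knows the signal of a primary user can cancel it by dirty paper coding, provided that the two are synchronized. We study what remains when the delay between them drifts. The delay is a random walk with steps in $\{-1,0,1\}$, known to the receivers but not to the transmitters, and there is no feedback. We prove that, however slow the drift, an input that depends arbitrarily on a known additive signal cannot reduce the entropy rate that this signal produces at a receiver. This holds for finite alphabets and for power-limited signals in Gaussian noise, and it follows from a general inequality for memoryless channels.

When the drift only skips symbols, we obtain three capacity results. Noncausal state information is useless in every finite Gel'fand–Pinsker channel and in Costa's dirty paper channel. Cognition is useless in every modulo-additive Z-interference channel. The capacity region of the real Gaussian cognitive radio channel is given, to within a constant gap and for all gains, by five explicit inequalities. When the drift also repeats symbols, the first and third results hold with a correction proportional to the repetition probability, and the second holds as an outer bound. Finally, an example shows that the gain from cognition can disappear very slowly with the block length.

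## I. Introduction

In the information-theoretic model of cognitive radio [1], [2], a secondary transmitter knows in advance what a primary transmitter is about to send. It can use this knowledge to help the primary user, and to remove the primary signal from its own link. The second use can double the sum rate at high signal-to-noise ratio. It rests on the results of Gel'fand and Pinsker [3] and of Costa [4], who showed that known Gaussian interference costs nothing. With Costa's scheme, the capacity region of the synchronous Gaussian cognitive radio channel was found exactly under weak interference [5], [6], and to within half a bit per real dimension in general [7].

These schemes assume that the cognitive encoder knows which primary symbol will meet each of its own. A bounded unknown delay is harmless in the ordinary multiple access channel (MAC) [8], but cognition is more sensitive to it. Yemini, Somekh-Baruch and Leshem [9] introduced the asynchronous cognitive MAC, with knowledge of either the message or the codeword, and gave multi-letter capacity formulas together with inner and outer bounds. Their delay is constant and belongs to a finite set. They also remark on a jitter that redraws it in long sub-blocks. In [10], they showed that asynchronous state information can still be useful in the Gel'fand–Pinsker (GP) channel. Their single-letter lower bound tends to the capacity without side information as the number of delays grows. To our knowledge, no converse has shown that a natural form of asynchronism makes noncausal knowledge worthless.

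The closest converses concern other kinds of uncertainty. They include bounds for several receivers with different interference [11] and for fading interference [12]. The aligned image sets method of Davoodi and Jafar [13] rules out cancellation at the level of degrees of freedom, and it has been applied to cooperating transmitters [14]. It requires channel coefficients with bounded conditional densities at every channel use. With only finitely many possible channels, the degrees of freedom need not collapse [15].

In this paper the gains are known exactly, and only the timing is uncertain. Free-running clocks accumulate timing error, so we let the delay perform a random walk, as in models of synchronization errors [16]. The walk may be arbitrarily slow, and its entropy rate may therefore be arbitrarily small. Our main result, Theorem 1, shows that it nevertheless prevents cancellation by any encoder, to within $o(n)$ bits in $n$ channel uses. For a drift that only skips symbols, this gives exact capacities for the GP, dirty paper and modulo-additive Z-channels, and the Gaussian cognitive radio region to within a constant gap. The corrections for repeated symbols are stated in each theorem. We make no claim about a constant unknown delay.

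It is not enough to observe that the two symbols which meet in the channel are nearly independent, since they are exactly independent in Costa's scheme. Our proof instead shows that the best possible gain contracts each time the block length is roughly squared.

Section II defines the models. Section III states the main inequality. Section IV treats the GP and Z-channels, and Section V treats the Gaussian cognitive radio channel. Section VI gives an example of slow convergence, and Section VII concludes. The proofs are in the Appendix.

## II. Notations, Definitions, and Assumptions

Logarithms are to base 2, and $x^+=\max(x,0)$. Sequences are written in boldface. For a set $A$ of times, $Y_A=(Y_i)_{i\in A}$. Differential entropy is denoted by $h$, and the total variation distance between laws by $\mathrm{TV}$.

### A. The Drifting Delay

Let $d_0=0$, and let the steps $d_i-d_{i-1}\in\{-1,0,1\}$ be i.i.d. Put
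$$
\varepsilon=\Pr(d_1\ne0),\qquad \varepsilon_+=\Pr(d_1=1).
$$
Throughout the paper, $0<\varepsilon<1$.

The primary sequence is $\mathbf X_1=(X_{1,0},\ldots,X_{1,2n})$, the cognitive sequence is $\mathbf X_2=(X_{2,1},\ldots,X_{2,n})$, and $\mathbf X=(\mathbf X_1,\mathbf X_2)$. At time $i$, the symbol $X_{2,i}$ meets
$$
\tilde X_{1,i}=X_{1,\tau_i},\qquad \tau_i=i-d_i .
$$
A step $-1$ skips a primary symbol, and a step $+1$ repeats one. Thus $\varepsilon_+=0$ means that symbols are only skipped. We write $\tau=(\tau_1,\ldots,\tau_n)$.

There is an integer $b\ge1$, depending only on the step law, such that
$$
\max_j\Pr(\tau_i=j)\le \frac b{\sqrt i},\qquad \mathrm{TV}(\tau_i,\tau_i+1)\le\frac b{\sqrt i}. \tag{1}
$$
Indeed, the step law is a mixture in which one component is a fair coin on two consecutive integers. Given which steps use that component, and the values of the others, $\tau_i$ is a shifted symmetric binomial variable.

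### B. The Cognitive Radio Channel Model

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. The sequence $\mathbf X_1$ is a function of $M_1$, and $\mathbf X_2$ is a function of $(M_1,M_2)$. The delay is independent of the messages. A memoryless channel maps $(\tilde X_{1,i},X_{2,i})$ to $(Y_{1,i},Y_{2,i})$, and receiver $k$ decodes $M_k$. The capacity region $\mathcal C$ is the closure of the set of rate-pairs attainable with vanishing average error probability. Error probabilities and power constraints are averaged over all the randomness, including the delay.

Following [9], we speak of *codeword cognition* when $\mathbf X_2$ is a function of $(\mathbf X_1,M_2)$ only.

### C. The Gel'fand–Pinsker Channel Model

Here $\mathbf X_1=\mathbf S$ is an i.i.d. state sequence. There is one message $M$ and one output $\mathbf Y$. The message, the states and the delay are independent, and $\mathbf X_2$ is a function of $(M,\mathbf S)$. The capacity is denoted by $C_{GP}$.

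### D. Known Delay at the Receivers

Every decoder is given $\tau$. Our converses therefore apply also to decoders that have to estimate it. The encoders know only its law.

## III. An Inequality for Dependent Inputs under Drift

Consider two memoryless channels $P_{Y|X_1,X_2}$ and $P_{Z|X_1}$, with finite input alphabets and finite or real outputs. At time $i$ they are fed with $(\tilde X_{1,i},X_{2,i})$ and $\tilde X_{1,i}$, respectively. Let $c$ be a real function on $\mathcal X_1\times\mathcal X_2$, and put
$$
\kappa=\log|\mathcal X_1|+\log|\mathcal X_2|+\max|c|.
$$

**Theorem 1.** *Suppose that, for every fixed letter $x_2$ and every law of $X_1$,*
$$
I(X_1;Z)\le I(X_1;Y\mid X_2=x_2)+E\,c(X_1,x_2). \tag{2}
$$
*Then, for every joint law of $\mathbf X=(\mathbf X_1,\mathbf X_2)$ independent of $\tau$,*
$$
I(\mathbf X;\mathbf Z\mid\tau)\le I(\mathbf X;\mathbf Y\mid\tau)+\sum_{i=1}^nE\,c(\tilde X_{1,i},X_{2,i})+n\eta_n, \tag{3}
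$$
*where $\eta_n=O\big(\kappa(\log\log n)^{-1/3}\big)$, with an implied constant that depends only on the step law.*

See Appendices A and B for the proof.

In words, a comparison that holds against a constant second input also holds against a cognitive one. For example, with binary inputs,
$$
H(\tilde{\mathbf X}_1\oplus\mathbf X_2\mid\tau)\ge H(\tilde{\mathbf X}_1\mid\tau)-o(n)
$$
uniformly over all joint laws. Without drift, the left side can be zero while the entropy on the right is $n$.

The proof divides a long transmission into sub-blocks. The drift inside a sub-block limits the gain there to the best gain at the shorter length, even after conditioning on all other sub-blocks. On a sparse periodic family of sub-blocks, the accumulated drift allows almost no gain at all. The Körner–Marton identity [18] combines these two facts into a strict contraction. For this purpose we weight the two sides of (3) unequally and exploit the term left over, a device also used by Geng and Nair [19].

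**Corollary 1.** *Let $\mathbf N$ be i.i.d. standard Gaussian noise. Let $\tau$, $\mathbf N$ and $(U,\mathbf X)$ be independent, where $U$ is arbitrary and the inputs are real, with $E\|\tilde{\mathbf X}_1\|^2\le nP$ and $E\|\mathbf X_2\|^2\le nP$. Then*
$$
h(\tilde{\mathbf X}_1+\mathbf X_2+\mathbf N\mid U,\tau)\ge h(\tilde{\mathbf X}_1+\mathbf N\mid U,\tau)-o(n),
$$
*where the error term depends only on $n$, $P$ and the step law.*

This corollary is proved in Appendix C.

## IV. Channels in Which Cognition Becomes Useless

### A. The Gel'fand–Pinsker and Dirty Paper Channels

For a channel $W(y|s,x)$ with state law $P_S$, let $C_0$ be the capacity of the averaged channel $\overline W(y|x)=\sum_sP_S(s)W(y|s,x)$. This is the capacity with no state information and no delay.

**Theorem 2.** *For every GP channel with finite alphabets,*
$$
C_0\le C_{GP}\le C_0+\varepsilon_+H(S).
$$
*For the dirty paper channel $Y_i=X_{2,i}+\tilde S_i+N_i$, with Gaussian state of variance $P_1$, input power $P_2$ and unit Gaussian noise,*
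$$
0\le C_{GP}-\frac12\log\Big(1+\frac{P_2}{1+P_1}\Big)\le\frac{\varepsilon_+}2\log(1+P_1).
$$
*In particular, if $\varepsilon_+=0$, noncausal state information does not increase the capacity, for any $\varepsilon\in(0,1)$.*

The proof is given in Appendix D. A term in $\varepsilon_+$ is unavoidable, because a repeated state can help even an uninformed encoder (see Section VI).

The capacity is thus discontinuous at zero drift. The dirty paper capacity is $\frac12\log(1+P_2)$ without drift, but its limit as $\varepsilon\downarrow0$ is the rate obtained by treating the interference as noise.

### B. Modulo-Additive Z-Channels

Let $Y_1$ and $T\in\mathbb Z_k$ be the outputs of two arbitrary finite channels with input $X_1$, and let $Y_2=T+X_2 \bmod k$. Liu and Goldsmith [17] proved that, with no cognition and no delay, the capacity region $\mathcal C_Z$ is the union over $P_{U,X_1}$ of the rate-pairs satisfying
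$$
\begin{aligned}
R_1&\le I(X_1;Y_1|U)+\min\{I(U;Y_1),I(U;T)\},\\
R_2&\le\log k-H(T|U),\\
R_1+R_2&\le I(X_1;Y_1|U)+\log k-H(T|U).
\end{aligned}
$$
It is attained without time sharing, by an i.i.d. superposition codebook for user 1 and an i.i.d. uniform codebook for user 2.

**Theorem 3.** *For these channels with cognition and drift, $\mathcal C\subseteq\mathcal C_Z$. If $\varepsilon_+=0$, then $\mathcal C=\mathcal C_Z$.*

The proof is given in Appendix E. For $Y_1=X_1$ and $Y_2=X_1\oplus X_2$, synchronous cognition attains the whole unit square. Any drift in our model forces $R_1+R_2\le1$.

## V. The Gaussian Cognitive Radio Channel

Consider the real channel
$$
Y_{k,i}=h_{k1}\tilde X_{1,i}+h_{k2}X_{2,i}+N_{k,i},\qquad k=1,2,
$$
with unit Gaussian noises, $E\|\tilde{\mathbf X}_1\|^2\le n$ and $E\|\mathbf X_2\|^2\le n$. The gains are known to all terminals. Define
$$
a_{kj}=(\log|h_{kj}|)^+,\qquad \mu_k=\max(a_{k1},a_{k2}),\qquad p=(a_{22}-a_{12})^+,
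$$
$$
q=\max(a_{12},\,a_{11}-a_{21}),\qquad r=\max(0,\,a_{11}-a_{21},\,a_{12}+a_{21}-\mu_2).
$$
Let $\mathcal R$ be the set of nonnegative rate-pairs such that
$$
R_1\le\mu_1,\qquad R_2\le a_{22},\qquad R_1+R_2\le\mu_1+p, \tag{4}
$$
$$
R_1+R_2\le\mu_2+r, \tag{5}
$$
$$
R_1+2R_2\le\mu_2+p+q. \tag{6}
$$

**Theorem 4.** *For all real gains:*

1. *If $(R_1,R_2)\in\mathcal C$, then $\big((R_1-4)^+,(R_2-4)^+\big)\in\mathcal R$.*
2. *If $(R_1,R_2)\in\mathcal R$, then $(1-\varepsilon_+)\big((R_1-28)^+,(R_2-28)^+\big)\in\mathcal C$. Codeword cognition suffices for this.*

*Hence, for $\varepsilon_+=0$, the region $\mathcal R$ is the capacity region to within a gap that depends neither on the gains nor on $\varepsilon$.*

The proof is given in Appendix F. We have not optimized the constants.

The synchronous capacity region is within a constant of (4) alone [7]. Inequalities (5) and (6) are therefore the price of the drift.

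**Remark 1.** Cognition need not be useless when the cognitive transmitter reaches the primary receiver. Let $a_{11}=a_{21}=a_{22}=a$ and $a_{12}=\alpha a$, with $0\le\alpha\le1$ and $\varepsilon_+=0$. As $a\to\infty$, the sum capacity divided by $a$ has the following limits.

| Model | Limit |
|---|---|
| Synchronous cognition [7] | $2-\alpha$ |
| Cognition with drift (Theorem 4) | $\min(2-\alpha,\,1+\alpha)$ |
| No cognition, no delay [21] | $1$ |

For gains known only to finite precision, the corresponding value is $1$ even with full cooperation [14]. The gain that survives drift comes from aligning two scalar constellations, which requires knowledge of the gains but not of the timing.

## VI. An Example: How Slowly the Gain Disappears

Consider the GP channel $Y_i=X_{2,i}\oplus\tilde S_i$ with fair binary states and a symmetric drift, $\varepsilon_+=\varepsilon/2$. Its capacity is $\varepsilon/2$. Theorem 2 gives the upper bound. For the lower bound, the receiver adds two consecutive outputs whenever a state repeats, and the encoder needs no state information.

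Let $\Gamma_n$ be the supremum of $\frac1nI(M;\mathbf Y\mid\tau)$ over all message sets and encoders of length $n$.

**Theorem 5.** *There is an absolute constant $n_0$ such that, for this channel, all $\varepsilon\in(0,1)$ and all $n\ge n_0$,*
$$
(\log n)^{-24}\le\Gamma_n\le\frac\varepsilon2+\eta_n .
$$

The proof is given in Appendix G. The delay changes about once in $1/\varepsilon$ symbols. Yet, as $\varepsilon\to0$, the value $\Gamma_n$ remains at least twice the capacity up to $n=2^{\varepsilon^{-1/24}}$. In particular, there are no absolute constants $A,\delta>0$ for which Theorem 1 holds with $\eta_n=A\varepsilon^{-A}n^{-\delta}$.

## VII. Conclusion

A random-walk delay of any positive speed prevents a transmitter without feedback from cancelling a known signal at a positive rate. When symbols are only skipped, this removes the entire benefit of cognition in finite GP channels, the dirty paper channel and modulo-additive Z-channels. It also determines the capacity region of the real Gaussian cognitive radio channel to within a constant. The proof uses the independence of the steps of the delay, so it does not cover an unknown constant clock skew. The true order of $\eta_n$ also remains open.

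## Appendix

### A. An Auxiliary Lemma

We work in the setting of Theorem 1, and take all the outputs $Y_i,Z_i$ to be conditionally independent given $(\mathbf X,\tau)$. To make the recursion close, we let the encoders know the final delay. Call $\mathbf X$ *admissible* if $\mathbf X-\tau_n-\tau$ is a Markov chain.

For a collection $\mathcal E$ of outputs, define
$$
f(\mathcal E)=I(\mathbf X;\mathcal E\mid\tau)+\sum_{i:\,Y_i\in\mathcal E}E\,c(\tilde X_{1,i},X_{2,i}),
\qquad f(\mathcal E|\mathcal F)=f(\mathcal E,\mathcal F)-f(\mathcal F).
$$
For disjoint collections, conditional independence gives
$$
f(\mathcal E|\mathcal F)-f(\mathcal E|\mathcal F,\mathcal G)=I(\mathcal E;\mathcal G\mid\mathcal F,\tau)\ge0. \tag{7}
$$

Fix an integer $m\ge2$ and put $\theta=1-1/m$. Let $\Delta_n$ be the least nonnegative number such that
$$
\theta f(\mathbf Z)-f(\mathbf Y)\le n\Delta_n
$$
for every admissible input of block length $n$. Clearly $\Delta_n\le\kappa$.

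**Lemma 1.** *Let $\mathbf X$ be admissible.*

*(a) If $B$ is a disjoint union of intervals of length $L$, and $\mathcal F$ consists of outputs at times outside $B$, then*
$$
\theta f(Z_B|\mathcal F)-f(Y_B|\mathcal F)\le|B|\Delta_L.
$$

*(b) For every set $A$ of times, $f(Y_A)\ge I(\mathbf X;Z_A\mid X_{2,A},\tau)$.*

*Proof.* For disjoint sets $B',B''$, the chain rule and (7) give
$$
\begin{aligned}
\theta f(Z_{B'\cup B''}|\mathcal F)-f(Y_{B'\cup B''}|\mathcal F)
={}&\theta f(Z_{B'}|Z_{B''},\mathcal F)-f(Y_{B'}|Z_{B''},\mathcal F)\\
&+\theta f(Z_{B''}|Y_{B'},\mathcal F)-f(Y_{B''}|Y_{B'},\mathcal F)\\
&-(1-\theta)I(Y_{B'};Z_{B''}\mid\mathcal F,\tau).
\end{aligned} \tag{8}
$$

(a) By (8) and induction on the number of intervals, it suffices to treat $B=\{a+1,\ldots,a+L\}$. Condition on $\mathcal F$ and on all $\tau_i$ with $i\le a$ or $i\ge a+L$. This fixes $\tau_n$ and $k=\tau_{a+L}-\tau_a$.

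The pair $(\mathbf X,\mathcal F)$ depends on $\tau$ only through the coordinates just fixed. Under the conditioning, therefore, $(\tau_{a+i}-\tau_a)_{i\le L}$ is independent of $\mathbf X$, and it has the law of a path of length $L$ conditioned on $\tau_L=k$.

Shift the primary indices by $\tau_a$ and the cognitive indices by $a$. The conditional value of the expression in (a) is then at most $\varphi(k)$, the supremum of the length-$L$ expression over all input laws given $\tau_L=k$. An admissible input may use a different law for each $k$, so $E\varphi(\tau_L)\le L\Delta_L$. Since $\tau_{a+L}-\tau_a$ has the law of $\tau_L$, the claim follows.

(b) Condition on a value of $(\tau,X_{2,A})$, and use (8) with $\theta=1$ to split $A$ into single times. Each resulting term is an average of differences between the left and right sides of (2), and so is nonpositive. Hence
$$
I(\mathbf X;Z_A\mid X_{2,A},\tau)\le I(\mathbf X;Y_A\mid X_{2,A},\tau)+\sum_{i\in A}E\,c(\tilde X_{1,i},X_{2,i}).
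$$
The right side is at most $f(Y_A)$, because $X_{2,A}$ is a function of $\mathbf X$. ∎

### B. Proof of Theorem 1

We show that
$$
\Delta_n\le\Big(1-\frac1{m^2}\Big)\Delta_L+\frac{3\kappa}{m^3}
\qquad\text{whenever } n\ge48b^2m^7L^2. \tag{9}
$$

Put $K=16b^2m^4L^2$, so that $n\ge3Km^3$. Let $n'$ be the largest multiple of $mL$ that does not exceed $n-2K$, and let $J=\{K+1,\ldots,K+n'\}$. Then $n-n'\le3K\le n/m^3$.

Cut $J$ into consecutive intervals of length $L$. For $k=1,\ldots,m$, let $A_k$ be the union of the intervals whose index is congruent to $k$ modulo $m$, and let $B_k=J\setminus A_k$. The sets $A_k$ are translates of one another, each of size $n'/m$. Fix an admissible $\mathbf X$.

**Step 1: the drift inside the intervals.** Write $A=A_k$ and $B=B_k$. Applying Lemma 1(a) twice,
$$
\begin{aligned}
f(Y_J)&\ge f(Y_A)+\theta f(Z_B|Y_A)-|B|\Delta_L\\
&=(1-\theta)f(Y_A)+\theta f(Z_B)+\theta f(Y_A|Z_B)-|B|\Delta_L\\
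&\ge(1-\theta)f(Y_A)+\theta f(Z_B)+\theta^2f(Z_A|Z_B)-(\theta|A|+|B|)\Delta_L.
\end{aligned}
$$
Subtract this from $\theta f(Z_J)=\theta f(Z_B)+\theta f(Z_A|Z_B)$. Since $f(Z_A|Z_B)\ge0$,
$$
\theta f(Z_J)-f(Y_J)\le\frac1m\big[f(Z_A|Z_B)-f(Y_A)\big]+n'\Big(1-\frac1{m^2}\Big)\Delta_L.
$$
By (7) and the chain rule, $\sum_kf(Z_{A_k}|Z_{B_k})\le f(Z_J)$. Averaging over $k$ therefore gives
$$
\theta f(Z_J)-f(Y_J)\le\frac1{m^2}\Big[f(Z_J)-\sum_{k=1}^mf(Y_{A_k})\Big]+n'\Big(1-\frac1{m^2}\Big)\Delta_L. \tag{10}
$$

**Step 2: the accumulated drift.** Define
$$
u_{lk}=I(\mathbf X;Z_{A_l}\mid X_{2,A_k},\tau).
$$
Lemma 1(b) says that $f(Y_{A_k})\ge u_{kk}$. The outputs are conditionally independent and $H(X_{2,A_k})\le\kappa n'/m$, so
$$
\sum_{l=1}^mu_{lk}\ge I(\mathbf X;Z_J\mid X_{2,A_k},\tau)\ge f(Z_J)-\frac{\kappa n'}m. \tag{11}
$$

We claim that $u_{lk}$ hardly depends on $l$. Let $\xi_l=((\tau_i)_{i\in A_l},\tau_n)$. The channel to $Z$ does not involve $X_2$, and the law of $\mathbf X$ given $\tau$ depends only on $\tau_n$. Hence $u_{lk}=E\,G_k(\xi_l)$, where the function $G_k$ does not depend on $l$ and takes values in $[0,\kappa n'/m]$.

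For every $l$, the vector $\xi_l$ is the same function of three independent objects:

- the value of $\tau$ at the first time in $A_l$;
- the increments of $\tau$ between the first and last times in $A_l$;
- the sum of the increments after the last time in $A_l$.

The law of the second object does not depend on $l$. The first and third are sums of at least $K$ increments, and changing $l$ changes the number of increments by less than $mL$. Each increment lies in $\{0,1,2\}$, so (1) gives
$$
\mathrm{TV}(\xi_l,\xi_k)\le2\cdot\frac{2mLb}{\sqrt K}=\frac1m.
$$
Thus $u_{lk}\le u_{kk}+\kappa n'/m^2$. By (11), $m\,u_{kk}\ge f(Z_J)-2\kappa n'/m$. Averaging over $k$,
$$
\sum_{k=1}^mf(Y_{A_k})\ge f(Z_J)-\frac{2\kappa n'}m. \tag{12}
$$

Insert (12) into (10). Restoring the times outside $J$ increases $\theta f(Z_J)-f(Y_J)$ by at most $\kappa(n-n')\le\kappa n/m^3$. This proves (9).

**Step 3: iteration.** Let $\beta=48b^2m^7$, $L_0=1$ and $L_{j+1}=\beta L_j^2$, so that $L_j\le\beta^{2^j}$. Applying (9) $m^3$ times, for every $n\ge\beta^{2^{m^3}}$ we obtain
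$$
\Delta_n\le\kappa\Big(1-\frac1{m^2}\Big)^{m^3}+\frac{3\kappa}m\le\frac{4\kappa}m.
$$
Since $f(\mathbf Z)\le\kappa n$, it follows that $f(\mathbf Z)-f(\mathbf Y)\le5\kappa n/m$. The largest permitted $m$ is of order $(\log\log n)^{1/3}$. Every input independent of $\tau$ is admissible, so (3) follows. ∎

### C. Proof of Corollary 1

We first prove a continuity bound, in the spirit of Polyanskiy and Wu [20]. Let $(\mathbf W,\mathbf R)$ have finite second moments and be independent of $\mathbf N$, with $|R_i|\le\gamma\le1$ for all $i$. Then
$$
h(\mathbf W+\mathbf R+\mathbf N)\le h(\mathbf W+\mathbf N)+n\gamma\log e. \tag{13}
$$

To see this, let $g$ be the density of $\mathbf W+\mathbf N$. Put $v=1-(1-\gamma)^2\ge\gamma$, and let $\phi$ be the density of $\mathcal N(0,vI)$. For every density $\nu$, Jensen's inequality gives
$$
-\log(g*\phi)(\mathbf y)\le-\int\nu(\mathbf u)\log g(\mathbf y-\mathbf u)\,d\mathbf u+D(\nu\|\phi).
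$$
Take $\mathbf y=\mathbf W+\mathbf R+\mathbf N$ and $\nu=\mathcal N(\mathbf R+\gamma\mathbf N,vI)$, and average. The mean of the left side is at least $h(\mathbf W+\mathbf R+\mathbf N)$. The vector $\mathbf y-\mathbf u$ has density $g$, so the first term on the right has mean $h(\mathbf W+\mathbf N)$. The divergence has mean $E\|\mathbf R+\gamma\mathbf N\|^2\log e/(2v)\le n\gamma\log e$. This proves (13).

Now fix $\gamma\le1/2$ and an integer $\Lambda\ge1$. For real $x$, let $k$ be $x/\gamma$ rounded toward zero, and write
$$
x=\gamma k\,\mathbf 1_{\{|k|\le\Lambda\}}+\gamma k\,\mathbf 1_{\{|k|>\Lambda\}}+(x-\gamma k).
$$
Apply this decomposition to every input symbol.

By (13), applied conditionally on $(U,\tau)$ and in both directions, deleting the third terms changes each entropy in the corollary by at most $2n\gamma\log e$.

In each of the two entropies, the second terms add up to $\gamma$ times an integer vector. The mean absolute entry of this vector is at most $2P/(\gamma^2\Lambda)$. Deleting it changes a differential entropy by at most its discrete entropy. This is at most $n\psi\big(2P/(\gamma^2\Lambda)\big)$, where $\psi(x)$ is the largest entropy of an integer variable with mean absolute value at most $x$. Here we used the concavity of $\psi$. Also, $\psi(x)\to0$ as $x\to0$.

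The remaining inputs have finite alphabets. Adding a constant does not change mutual information, so (2) holds with $c=0$. Apply Theorem 1 for each value of $U$. Finally, let $n\to\infty$, then $\Lambda\to\infty$, and then $\gamma\to0$. ∎

### D. Proof of Theorem 2

*Achievability.* Use an i.i.d. codebook that is optimal for the averaged channel, and decode by thresholding the information density of that channel. The process $\tilde S_i$ is stationary and ergodic with marginal $P_S$, so the transmitted codeword passes any threshold below capacity with probability tending to one. The other codewords are independent of the output, and the usual bound applies to them.

*Converse.* By (1), for any function $u$ with $Eu(S)=0$,
$$
E\Big(\sum_j\Pr(\tau_i=j)\,u(S_j)\Big)^2\le\frac b{\sqrt i}\,Eu(S)^2. \tag{14}
$$

In the finite case, assume without loss of generality that $P_S$ has full support. Write $W_{s,x}=W(\cdot|s,x)$ and $\overline W_x=\overline W(\cdot|x)$. Take $Z=X_1$ and
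$$
c(s,x)=-\log P_S(s)-D(W_{s,x}\|\overline W_x).
$$
For $X_1\sim P$ and a fixed input $x$, the right side of (2) minus its left side equals
$$
D(P\|P_S)-D(P_Y\|\overline W_x),
$$
which is nonnegative by data processing. Also, $H(\tilde{\mathbf S}|\tau)\ge n(1-\varepsilon_+)H(S)$. Theorem 1, applied for each message, gives
$$
I(\mathbf X;\mathbf Y\mid M,\tau)\ge\sum_iE\,D(W_{\tilde S_i,X_{2,i}}\|\overline W_{X_{2,i}})-n\varepsilon_+H(S)-n\eta_n.
$$

Let $Q$ be the capacity-achieving output law of $\overline W$. Then $I(\mathbf X;\mathbf Y|\tau)\le\sum_iE\,D(W_{\tilde S_i,X_{2,i}}\|Q)$. Subtracting,
$$
I(M;\mathbf Y\mid\tau)\le\sum_iE\,g(\tilde S_i,X_{2,i})+n\varepsilon_+H(S)+n\eta_n,
$$
where
$$
g(s,x)=\sum_yW(y|s,x)\log\frac{\overline W(y|x)}{Q(y)}.
$$
For each $x$ we have $Eg(S,x)=D(\overline W_x\|Q)\le C_0$. Apply (14) to $u=g(\cdot,x)-Eg(S,x)$ for each of the finitely many $x$. Since $\tau$ is independent of $\mathbf X$, this yields
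$$
Eg(\tilde S_i,X_{2,i})\le C_0+O(i^{-1/4}).
$$
Fano's inequality completes the finite case.

In the Gaussian case, (14) with $u(s)=s$ and the Cauchy–Schwarz inequality give $\sum_iE[\tilde S_iX_{2,i}]=o(n)$. Therefore
$$
h(\mathbf Y|\tau)\le\frac n2\log\big(2\pi e(1+P_1+P_2)\big)+o(n).
$$
By Corollary 1,
$$
h(\mathbf Y|M,\tau)\ge h(\tilde{\mathbf S}+\mathbf N|\tau)-o(n)
\ge\frac n2\log(2\pi e)+\frac{n(1-\varepsilon_+)}2\log(1+P_1)-o(n).
$$
Subtract, and apply Fano's inequality. ∎

### E. Proof of Theorem 3

*Achievability.* If $\varepsilon_+=0$, the indices $\tau_i$ are distinct. Generate the codebooks of [17], with primary length $2n+1$. Given $\tau$, the primary codebook restricted to these indices has the law of a synchronous codebook of length $n$. The decoders know $\tau$, so the average error probability is unchanged.

*Converse.* Condition (2) holds with $Y=Y_2$, $Z=T$ and $c=0$. Moreover, $H(\mathbf Y_2|\mathbf X,\tau)=H(\mathbf T|\mathbf X,\tau)$, and $(\mathbf T,\tau)$ is independent of $M_2$. Theorem 1 and Fano's inequality give
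$$
nR_1\le I(\tilde{\mathbf X}_1;\mathbf Y_1|\tau)+o(n),\qquad nR_2\le n\log k-H(\mathbf T|\tau)+o(n).
$$
For each fixed path $t$, the pair
$$
\frac1n\Big(I(\tilde{\mathbf X}_1;\mathbf Y_1|\tau=t),\ n\log k-H(\mathbf T|\tau=t)\Big)
$$
belongs to $\mathcal C_Z$. It is attained without cognition by coding over blocks of $n$ letters, with $\mathbf X_2$ uniform and interference treated as noise. Since $\mathcal C_Z$ is closed and convex, the result follows. ∎

### F. Proof of Theorem 4

*Achievability.* We combine rate splitting [24] with a layer that is aligned at the second receiver, as in [23]. The alignment is done symbol by symbol, so the drift does not disturb it.

Put
$$
s=\max(0,\,a_{11}-a_{21},\,a_{12}-a_{22}),\qquad \ell=\min(a_{21},a_{22}).
$$
Then $s\le r\le q$ and $\mu_2+s\ge\mu_1$. Given $(R_1,R_2)\in\mathcal R$, let $t=(R_1+R_2-\mu_2-s)^+$.

Suppose that $t>0$. By (4), $\mu_1+p\ge\mu_2+s+t$. Hence $p>0$. Also $\mu_1=a_{11}$, since $\mu_1=a_{12}$ would give $\mu_1+p=a_{22}\le\mu_2$. By (5), $r\ge s+t$. This forces $r=a_{12}+a_{21}-\mu_2=\ell-p$, and then $q=a_{12}$. These facts and (6) give
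$$
\ell-t\ge p+s,\qquad \ell-t+a_{11}-a_{21}\ge q,\qquad R_2\le a_{22}-t. \tag{15}
$$
All four $a_{kj}$ are positive in this case, so $|h_{kj}|=2^{a_{kj}}$.

For any $t\ge0$, split $R_k=R_{kc}+R_{kp}$ by setting
$$
R_{1p}=(R_1+R_2-\mu_2+t)^+,\qquad R_{2c}=(R_2-p)^+.
$$
All four parts are nonnegative, because $R_2+t\le a_{22}\le\mu_2$. From (4)–(6), (15) and $a_{22}-p\le q$, they satisfy
$$
\begin{aligned}
R_{1p}&\le s+2t,& R_{1p}+R_{2c}&\le q+t,& R_1+R_{2c}&\le\mu_1,\\
R_{2p}&\le p,& R_2&\le a_{22}-t,& R_2+R_{1c}&\le\mu_2-t.
\end{aligned} \tag{16}
$$

**Codebook Generation:** Take the following independent variables.

- $U_1,U_2$ are uniform on $[-\frac14,\frac14]$.
- $V_1,V_1',V_2$ are uniform on this interval scaled by $2^{-a_{21}},2^{-a_{22}},2^{-a_{12}}$, respectively.
- If $t>0$, then $h_{21}A_1$ and $h_{22}A_2$ are uniform on $\{j2^{\ell-t}/4:0\le j<\lfloor2^t\rfloor\}$. If $t=0$, then $A_1=A_2=0$.

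Let $Q=(A_1,A_2,V_1,V_1')$. Generate independent i.i.d. codewords
$$
\mathbf U_1(m_{1c}),\quad \mathbf U_2(m_{1c},m_{2c}),\quad \mathbf Q(m_{1c},m_{1p}),\quad \mathbf V_2(m_{1c},m_{2c},m_{2p}).
$$

**Encoding:** The encoders send
$$
X_1=U_1+A_1+V_1,\qquad X_2=U_2+A_2+V_1'+V_2.
$$
Both amplitudes are at most 1. The primary codewords are almost surely distinct, so knowing the codeword is the same as knowing the message.

**Decoding:** The receivers discard the times at which $\tau_i=\tau_{i-1}$. With high probability, $(1-\varepsilon_+)n+o(n)$ times remain. Given $\tau$, the codeword symbols that meet at these times are i.i.d. with the above law. Receiver 1 jointly decodes $(\mathbf U_1,\mathbf U_2,\mathbf Q)$ and receiver 2 jointly decodes $(\mathbf U_1,\mathbf U_2,\mathbf V_2)$. Each requires only its own message to be unique.

**Analysis of the Probability of Error:** By the packing lemma [24], it suffices that the six rate sums in (16) be smaller than $1-\varepsilon_+$ times, respectively,
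$$
\begin{aligned}
&I(Q;Y_1|U_1,U_2),&&I(Q,U_2;Y_1|U_1),&&I(Q,U_1,U_2;Y_1),\\
&I(V_2;Y_2|U_1,U_2),&&I(V_2,U_2;Y_2|U_1),&&I(V_2,U_1,U_2;Y_2).
\end{aligned} \tag{17}
$$
A condition is vacuous when its rate sum is zero.

We use the bound of Ozarow and Wyner [22]. Let $e\ge0$ be a real level, and let $D$ be a discrete variable whose values are at least $w=2^e/4$ apart. Let $F$ be independent of $D$, and be the sum of unit Gaussian noise and at most five independent terms bounded by $w$. Then $\operatorname{Var}F\le21w^2$. If $\Xi$ is independent and uniform on an interval of length $w$, the Gaussian maximum entropy bound gives
$$
H(D|D+F)=h(D+\Xi|D+F)-\log w\le h(\Xi-F)-\log w<4.25.
$$
Each of our discrete layers has entropy at least $t-1$. For such a layer,
$$
h(D+F)\ge h(F)+t-5.25. \tag{18}
$$
For $t=0$ the layers vanish and (18) is trivial. For $t>0$, (15) shows that (18) applies

- to $h_{12}A_2$ at level $s$;
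- to $h_{11}A_1$ at level $q$;
- to $h_{21}A_1+h_{22}A_2$ at level $p$.

Also, a sum of independent terms has entropy at least $e-1$ if it contains a uniform term of width $2^e/2$. For $e=0$, the noise alone ensures this.

At receiver 1, the undecoded part $N_1+h_{12}V_2$ has entropy below $2.1$. Using (18) twice, once and not at all, the first row of (17) is at least
$$
s+2t-13.6,\qquad q+t-8.35,\qquad \mu_1-3.1.
$$
At receiver 2, the sum $h_{21}A_1+h_{22}A_2$ takes at most $2^{t+1}$ values, so the undecoded part has entropy below $t+3.2$. The second row of (17) is therefore at least
$$
p-9.45,\qquad a_{22}-t-4.2,\qquad \mu_2-t-4.2.
$$
Replacing each of the four partial rates $x$ by $(1-\varepsilon_+)(x-14)^+$ meets all the conditions. This proves part 2.

*Converse.* We use genie signals in the manner of [21]. With new independent unit Gaussian noises, let
$$
\mathbf S=h_{21}\tilde{\mathbf X}_1+\mathbf N_3,\qquad
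\mathbf T=h_{12}\mathbf X_2+\mathbf N_4,\qquad
\mathbf G=2^{-a_{21}}h_{22}\mathbf X_2+\mathbf N_5.
$$
Since $\mathcal C$ depends only on the two marginal channels, we may take $\mathbf N_1,\mathbf N_2$ independent. Write $f(\mathcal E|\mathcal F)=I(\mathbf X;\mathcal E\mid\mathcal F,\tau)$, where $\mathcal F$ may now contain messages. As in (7), conditioning cannot increase $f$.

Suppose that an input enters one signal with gain $g$, and is observed alone in unit noise with gain $g'$. After subtracting a suitable multiple of that observation, its contribution has root mean square at most $2^{(\log|g|)^+-(\log|g'|)^+}$. If what remains of a signal is its own noise and two terms of root mean square at most $2^e$, with $e\ge0$, then its $f$-value is at most $n(e+\omega)$, where $\omega=\frac12\log5$. Consequently,
$$
\begin{aligned}
f(\mathbf Y_k)&\le n(\mu_k+\omega),& f(\mathbf Y_2|M_1)&\le n(a_{22}+\omega),\\
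f(\mathbf Y_2|\mathbf T,M_1)&\le n(p+\omega),& f(\mathbf Y_1|\mathbf S)&\le n(q+\omega),\\
f(\mathbf Y_1|\mathbf S,\mathbf G)&\le n(r+\omega),& f(\mathbf G|\mathbf Y_2)&\le n\omega.
\end{aligned}
$$
For the last bound, subtract $2^{-a_{21}}\mathbf Y_2$ from $\mathbf G$.

From now on we omit $o(n)$ terms. Fano's inequality gives
$$
nR_1\le f(\mathbf Y_1)-f(\mathbf T|M_1), \tag{19}
$$
$$
nR_2\le f(\mathbf Y_2|M_1)\le f(\mathbf T|M_1)+n(p+\omega). \tag{20}
$$
These imply (4) to within $2\omega$.

Giving $\mathbf S$ to receiver 1 yields
$$
nR_1\le I(M_1;\mathbf S,\mathbf Y_1|\tau)\le f(\mathbf S)+n(q+\omega)-f(\mathbf T|M_1). \tag{21}
$$
Corollary 1 with $U=M_2$ gives $f(\mathbf Y_2|M_2)\ge f(\mathbf S|M_2)=f(\mathbf S)$. Hence
$$
nR_2\le f(\mathbf Y_2)-f(\mathbf Y_2|M_2)\le n(\mu_2+\omega)-f(\mathbf S). \tag{22}
$$
The sum of (20), (21) and (22) is (6), to within $3\omega$.

Finally, $(M_2,\mathbf G,\mathbf X)$ is independent of $\tau$, so Corollary 1 also applies with $U=(M_2,\mathbf G)$. Therefore
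$$
\begin{aligned}
nR_1\le f(\mathbf Y_1|M_2)
&\le f(\mathbf G|M_2)+f(\mathbf S|\mathbf G,M_2)+n(r+\omega)\\
&\le f(\mathbf G,\mathbf Y_2|M_2)+n(r+\omega)\\
&\le f(\mathbf Y_2|M_2)+n(r+2\omega).
\end{aligned}
$$
Adding the first inequality of (22) gives (5) to within $3\omega$. Since $3\omega<4$, part 1 follows. ∎

### G. Proof of Theorem 5

The upper bound follows from Theorem 1, which gives $H(\mathbf Y|M,\tau)\ge n(1-\varepsilon/2-\eta_n)$.

For the lower bound, let the message consist of $n$ fair bits $B_i$, and let $\pi$ be a partial injection of $\{1,\ldots,n\}$ into itself. Send $X_{2,i}=B_i\oplus S_{\pi^{-1}(i)}$ if $i$ is in the range of $\pi$, and $X_{2,i}=B_i$ otherwise. Along any cycle of the partial map $i\mapsto\pi(\tau_i)$ the states cancel, so the parity of the outputs equals the parity of the message bits. Distinct cycles are disjoint. Hence $I(M;\mathbf Y|\tau)$ is at least the expected number of cycles. It suffices to construct a random $\pi$, independent of $\tau$, with many cycles on average, and then to fix its best realization.

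**Scales.** Call an integer map $g$ on an interval *$H$-regular* if its displacement $\delta(x)=g(x)-x$ satisfies $|\delta(x)-\delta(y)|\le H\sqrt\lambda$ whenever $|x-y|\le\lambda$ and $\lambda\ge H^2$. Such a map sends points within distance $\lambda$ to points within distance $2\lambda$. A composition of two $H$-regular maps is therefore $3H$-regular.

Let $\alpha$ be the least power of two that is at least $(128\log^3n)^2$. Put $L_j=\alpha\,64^{2^j}$, and let $j^*$ be the largest index with $L_{j^*}\le n$. It exists for large $n$, and $2^{j^*}\le\log n$. Put $H_j=3^{j^*-j}\log n\le\log^3n$. Since $L_{j-1}^2=\alpha L_j$,
$$
H_j\sqrt{L_j}\le L_{j-1}/128\qquad(1\le j\le j^*). \tag{23}
$$
Let $W_j=[-L_j/2,L_j/2)$ and $I_j=[-L_j/4,L_j/4]$, regarded as sets of integers.

**Claim.** *For $0\le j\le j^*$ there is a random partial injection $\pi_j$ of $W_j$ with the following property. If $g$ is an $H_j$-regular map on $I_j$ with $|\delta|\le L_j/16$, then $\pi_j\circ g$ has on average at least $2^{-11j}L_0^{-2}L_j$ cycles.*

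For $j=0$, map a uniformly chosen point of $W_0$ to $0$. Then $0$ is a fixed point with probability $1/L_0$.

For $j\ge1$, write $L=L_{j-1}$ and $\rho=L_j/L\ge64$. Choose $\sigma$ uniformly in $\{0,\ldots,L-1\}$, independently of $\pi_{j-1}$. For $0<|k|\le\rho/4$ and $y\in W_{j-1}$, set
$$
\pi_j(\sigma+kL+y)=\begin{cases}-kL+y,&k>0,\\-kL+\pi_{j-1}(y),&k<0,\end{cases}
$$
wherever the right side is defined. This is a partial injection of $W_j$.

Write $\delta(0)=\sigma+aL+z$ with $a$ an integer and $z\in W_{j-1}$. Then $|a|\le3\rho/32$, and $z$ is uniform. With probability at least $1/64$, we have $|z|\le L/128$. On this event, (23) shows that $\delta(x)$ is within $L/64$ of $\sigma+aL$ throughout $I_j$.

Take any of the $\rho/32$ integers $k$ with $3\rho/32<k\le\rho/8$. For $y\in I_{j-1}$, two applications of $\pi_j\circ g$ act as
$$
(k-a)L+y\ \longmapsto\ -kL+g_1(y)\ \longmapsto\ (k-a)L+\pi_{j-1}\big(g_2(g_1(y))\big),
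$$
and all these points lie in $I_j$. Here $g_1,g_2$ are $H_j$-regular, have displacement at most $L/64$, and do not depend on $\pi_{j-1}$. The induction hypothesis thus applies to $g_2\circ g_1$. Each cycle of $\pi_{j-1}\circ g_2\circ g_1$ gives a cycle of $\pi_j\circ g$, and all the cycles obtained in this way, over all $k$, are distinct. Their expected number is at least
$$
\frac1{64}\cdot\frac\rho{32}\cdot2^{-11(j-1)}L_0^{-2}L=2^{-11j}L_0^{-2}L_j,
$$
which proves the claim.

**Counting the cycles.** The steps of the delay have mean zero. By Hoeffding's inequality and a union bound, for large $n$, uniformly in $\varepsilon$, with probability at least $1/2$ we have
$$
|d_i-d_{i'}|\le\sqrt{|i-i'|}\,\log n\qquad\text{for all }0\le i,i'\le n.
$$
On this event $\tau$ is $H_{j^*}$-regular. Its displacement is at most $\sqrt n\log n\le L_{j^*}/16$, because $L_{j^*}^2=\alpha L_{j^*+1}>\alpha n$.

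Place at least $n/(2L_{j^*})$ disjoint translates of $W_{j^*}$ in $\{1,\ldots,n\}$, and let $\pi$ act as $\pi_{j^*}$ on each. Since $L_0\le2^{21}\log^6n$, the expected number of cycles is at least
$$
\frac n4\,2^{-11j^*}L_0^{-2}\ge2^{-44}\,n(\log n)^{-23}.
$$
This is at least $n(\log n)^{-24}$ for all $n$ above an absolute constant. ∎
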